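# Multi-Cap Optimization for Wireless Data Plans with Private Demand Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile network operator (MNO) screens its users with a menu of data caps and subscription fees. Wang, Gao and Huang computed the optimal menu when users have private data valuations and network substitutabilities but share one demand distribution. They left open the case in which that distribution is also private. We study this case in their model (finitely many types, deterministic contracts, every type served), assuming that valuations are at least the marginal operational cost. Let $V$ be the largest value of an unlimited cap, and let $\Delta\le1$ be the spread, across users, of the share of that value which is social surplus. For arbitrary demand distributions, capacity costs $O(V)$ and any fixed $\epsilon>0$, we compute in polynomial time an exactly incentive compatible contract within $(\Delta/4+\epsilon)V$ of the optimal profit. The constant $1/4$ is best possible, with or without rollover, under the Unique Games Conjecture, of which a proof has recently appeared. Error $\Delta V/500$ is NP-hard without that conjecture. For a fixed number of demand distributions the term $\Delta V/4$ disappears, and a polynomial-time dynamic program finds the exact optimum over any listed set of fees. With real fees and no rollover, two demand distributions already exclude a fully polynomial additive scheme unless P = NP.

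## 1 Introduction

### 1.1 Background and Motivation

Mobile network operators (MNOs) usually sell several data plans at once. Each plan has a monthly cap, a subscription fee and a per-unit overage charge, and some plans let unused data roll over. Users pick their own plans, so choosing the caps and fees is a contract design problem.

Wang, Gao and Huang [1] solved this problem for users with two private parameters, a data valuation and a network substitutability. Their main result (Theorems 3 and 4 of [1], with the Dynamic Quota Allocation algorithm) is a globally optimal contract in $O(ND^2)$ time, for $N$ user types and caps up to $D$.

That result assumes that all users have the same demand distribution. Users can then be ranked by willingness-to-pay in an order that does not depend on the cap. Without the assumption there is no such order: a steady light user may value the first gigabyte more than an erratic heavy user does, and the fifth gigabyte less. Section 7 of [1] poses the resulting three-dimensional problem as future work.

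**Question 1.** *Can the optimal contract still be computed efficiently when there are a few demand distributions?*

There is a second difficulty. Overage charges make the MNO's profit from a plan depend on who buys it. If two users are nearly indifferent between a small plan and a large one, the MNO may want them to choose differently. Standard price-rounding arguments cannot arrange this.

**Question 2.** *How close to the optimal profit can an efficient algorithm get when demand distributions are arbitrary?*

### 1.2 Solutions and Contributions

We keep the model of [1] and allow $R$ different demand distributions. We assume that valuations are at least the marginal operational cost. Section 3 defines the value scale $V$, the spread $\Delta\in[0,1]$, and the scale $U$, which is the larger of $V$ and the largest capacity cost. Every contract we compute is exactly incentive compatible and individually rational.

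- *Few Demand Distributions (Theorem 1):* For fixed $R$, we find in polynomial time the optimal contract with fees in any listed set. For real fees we give an exact pseudo-polynomial algorithm, and a polynomial-time algorithm with error $\epsilon U$ for each fixed $\epsilon$.
- *Arbitrary Demand Distributions (Theorem 2):* For unrestricted $R$ and fixed $\epsilon$, we achieve error at most $\Delta V/4+\epsilon U$ in $O(ND)$ operations, given the users' expected overage. The first term shrinks when willingness-to-pay is dispersed among users with the same demand distribution.
- *A Matching Lower Bound (Theorem 3):* For every rational $\Delta\in(0,1]$ and each of the three data mechanisms of [1], error $(\Delta/4-\epsilon)V$ is NP-hard under the Unique Games Conjecture [2], which is proved in the recent preprint [3]. Error $\Delta V/500$ is NP-hard independently of [3].
- *The Limit of Exact Optimization (Theorem 4):* With real fees, no rollover and $R=2$, the problem is NP-hard and has no fully polynomial additive scheme unless P = NP. So the theorem of [1] does not extend unchanged even to two distributions.

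Our approximation guarantees are additive, and their running times grow quickly with $1/\epsilon$. For $R=1$, the algorithm of [1] remains the one to use.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat feasibility and optimality. Section 6 gives the lower bounds and Section 7 concludes. The proofs are in the appendices.

## 2 Literature Review

Private demand has been studied when the seller's profit is simply the price paid. Devanur, Haghpanah and Psomas [4] solved the case of deterministic private demand under a regularity condition. Chawla, Rezvan, Teng and Tzamos [5] proved that pricing totally ordered items is strongly NP-hard and admits a multiplicative polynomial-time approximation scheme. Chen, Huh and Kandasamy [6] gave small additive discretizations for a fixed number of types, including one for diminishing returns. Our geometric grid of caps is in the same spirit. The closest algorithmic work is [5]. Theorem 3 shows that no such scheme exists, unless P = NP, once overage revenue depends on the buyer.

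Chade, Marone, Starc and Swinkels [7] studied ordered qualities in insurance, where profit does depend on the buyer's type. They derived optimality conditions and gave conditions under which a decoupled method is exact or approximate.

**Table 1: Comparing Related Literature.**

| Literature | No common ranking of buyers? | Type-dependent profit? | Result |
|---|---|---|---|
| [1] | No | Yes | Exact algorithm |
| [4] | Yes | No | Exact, under regularity |
| [5], [6] | Yes | No | Approximation schemes |
| [7] | Yes | Yes | Structural conditions |
| This paper | Yes | Yes | Matching additive bounds |

We borrow three techniques. Discounting each plan by a small share of its profit is due to Madarász and Prat [8]. It handles a profit that is the same for all buyers of a plan. Our new step is to randomize the profit function behind the discount, and to bound the average loss by convexity. The description of fees by shortest paths is Rochet's [9]. Optimizing a menu of constant size by enumerating tight constraints appears in Bernasconi, Castiglioni and Celli [10].

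Our lower bounds start from hardness results of O'Donnell, Wu and Zhou [11], and of Håstad [12] and Trevisan et al. [13].

## 3 System Model

### 3.1 Data Mechanisms

A *plan* $(Q,\Pi)$ has a cap $Q\in\{0,\dots,D\}$ and a fee $\Pi\in\mathbb R$. All plans share an overage price $\pi>0$ and a data mechanism $\kappa\in\{0,1,2\}$.

A user enters each month with rollover data $\tau\in[0,Q]$, which is independent of that month's demand. If $\kappa=0$, then $\tau=0$. Otherwise $\tau$ is the unused part of the previous month's cap, and it is spent after ($\kappa=1$) or before ($\kappa=2$) the current cap. In both rollover mechanisms, $\tau=Q$ after a month with zero demand.

### 3.2 User Model

There are $N$ types, and type $i$ has probability $q_i$. It has a valuation $\theta_i>0$, a substitutability $\beta_i\in[0,1]$, and a monthly demand distribution $f_i$ on $\{0,\dots,D\}$ with mean $\bar d_i>0$. All three are private. Types with the same $f_i$ form a *class*, and $R$ is the number of classes. The model of [1] has $R=1$.

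Let $A_i(Q)=\mathbb E[d-Q-\tau]^+$ be the stationary expected overage, so $A_i(0)=\bar d_i$. Under each mechanism, $A_i$ is nonincreasing and convex ([1, Section 4.1], [14, Section 5.2]).

The MNO has a marginal operational cost $c\ge0$ and a nondecreasing capacity cost $J$, normalized by $J(0)=0$. As in [1], the user's payoff and the MNO's profit are

$$\bar S_i(Q,\Pi)=\theta_i[\bar d_i-\beta_iA_i(Q)]-\pi(1-\beta_i)A_i(Q)-\Pi,$$

$$W_i(Q,\Pi)=\Pi+\pi(1-\beta_i)A_i(Q)-c[\bar d_i-\beta_iA_i(Q)]-J(Q).$$

We assume $\theta_i\ge c$ throughout. Define

$$w_i=\theta_i\beta_i+\pi(1-\beta_i),\qquad g_i=\bar d_i-A_i,\qquad v_i=w_ig_i,\qquad \lambda_i=\frac{\beta_i(\theta_i-c)}{w_i}\in[0,1].$$

With the constants $b_i=(\theta_i-w_i)\bar d_i$ and $s_i=(\theta_i-c)(1-\beta_i)\bar d_i$, we get

$$\bar S_i(Q,\Pi)=b_i+v_i(Q)-\Pi, \tag{1}$$

$$W_i(Q,\Pi)=s_i+\lambda_iv_i(Q)-J(Q)-\bar S_i(Q,\Pi). \tag{2}$$

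The function $v_i$ is the user's value for a cap. It is nondecreasing and concave, with $v_i(0)=0$. We call $\lambda_i$ the *surplus ratio*. A share $\lambda_i$ of $v_i$ is new surplus, and the rest comes from the MNO through lost overage charges and extra operational cost. We call $s_i+\lambda_iv_i(Q)-J(Q)$ the *surplus* of type $i$.

### 3.3 MNO's Contract Formulation

A contract gives each type a plan $\phi_i=(Q_i,\Pi_i)$. Type $i$ *envies* a plan $\phi$ if $\bar S_i(\phi)>\bar S_i(\phi_i)$. The contract is *feasible* if it satisfies two conditions.

- *Individual rationality (IR):* $\bar S_i(\phi_i)\ge0$ for every $i$.
- *Incentive compatibility (IC):* no type envies another type's plan.

**Problem 1 (Optimal Contract Design).** Maximize $\sum_iq_iW_i(\phi_i)$ over feasible contracts.

We write $\mathrm{OPT}$ for the optimal value, and set

$$V=\max_iw_i\bar d_i,\qquad U=\max\{V,J(D)\},\qquad \Delta=\max_i\lambda_i-\min_i\lambda_i.$$

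Inputs are rational, with each $f_i$ and $J$ listed in full. The values $A_i(Q)$ can be computed in polynomial time from the Markov chain of $\tau$. Our operation counts treat them as given.

## 4 Contract Feasibility

The ranking argument of [1] still works inside a class. Let $i,j$ be in one class with $w_i\le w_j$, and consider two plans. Since $v_j-v_i$ is nondecreasing, we have the following single-crossing property.

> **(SC)** If $i$ weakly prefers the plan with the larger cap, so does $j$. If $j$ weakly prefers the plan with the smaller cap, so does $i$.

We order each class by $w_i$, breaking ties by $\lambda_i$. Lemmas 1–4 are proved in Appendix A.

### 4.1 Necessary Conditions

**Lemma 1.** *In a feasible contract:*

1. *If $Q_i\le Q_j$, then $0\le\Pi_j-\Pi_i\le V$.*
2. *If $i,j$ are in one class and $w_i<w_j$, then $g_i(Q_i)\le g_i(Q_j)$.*

Fix a feasible contract with smallest fee $\Pi_0$, and an integer $k\ge1$. Group its plans by the pair

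$$\big(\lfloor k(\Pi-\Pi_0)/U\rfloor,\ \lfloor kJ(Q)/U\rfloor\big),$$

and call the groups *$k$-cells*. Both coordinates lie in $\{0,\dots,k\}$ and are nondecreasing in the cap. Hence there are at most $2k+1$ cells, and each is a run of consecutive plans.

**Lemma 2.** *Some optimal contract has nondecreasing caps along every class. The same holds when fees are restricted to a finite set that admits a feasible contract.*

### 4.2 Sufficient Conditions

The next lemma extends the transitivity property of [1] to plans meant for other classes.

**Lemma 3.** *Let the types $1,\dots,n$ of one class hold plans $\phi_1,\dots,\phi_n$ with nondecreasing caps, and suppose that no type envies a neighbor's plan. Let $0\le a\le n$, and let $\phi$ be a plan whose cap lies between those of $\phi_a$ and $\phi_{a+1}$. If neither $a$ nor $a+1$ envies $\phi$, then no type of the class does. Conditions on the types $0$ and $n+1$ are void.*

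So each plan has to be checked against only two types per class. Taking $\phi=\phi_a$ gives IC within the class.

## 5 Contract Optimality

### 5.1 Optimal Pricing

**Lemma 4.** *Fix caps that admit a feasible contract. There is a componentwise largest feasible fee vector, and it maximizes profit for these caps. Its distinct plans can be listed so that each plan $(Q,\Pi)$ satisfies*

$$\Pi=b_i+v_i(Q)\quad\text{or}\quad\Pi=\Pi'+v_i(Q)-v_i(Q') \tag{3}$$

*for some type $i$ and, in the second case, some earlier plan $(Q',\Pi')$.*

In particular, Problem 1 has an optimal solution.

Any nonempty finite menu of plans has a *completion*. Give each type a plan that maximizes its payoff, breaking ties by the largest $W_i$. Then add to all fees the largest common constant, possibly negative, for which IR holds. The completion is always feasible.

### 5.2 Few Demand Distributions

Let $(r,a)$ denote the $a$-th of the $n_r$ types in class $r$. Algorithm 1 merges the classes in order of their caps.

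**Algorithm 1 (Multi-Class Allocation).**

- *States.* For each class $r$, a state stores a count $a_r$, the plan $\phi_r^-$ of type $(r,a_r)$, and the plan $\phi_r^+$ promised to type $(r,a_r+1)$. Entries for nonexistent types are void, as are conditions on them. Initial states have all $a_r=0$, and final states have all $a_r=n_r$.
- *Moves.* Pick a class $r$ with $a_r<n_r$, and put $i=(r,a_r+1)$ and $\phi=\phi_r^+$. The move is allowed if:
  1. $\bar S_i(\phi)\ge0$, and $i$ weakly prefers $\phi$ to $\phi_r^-$.
  2. For every class $r'$, the cap of $\phi$ lies between those of $\phi_{r'}^-$ and $\phi_{r'}^+$, and the holders of these two plans do not envy $\phi$.

  The move earns $q_iW_i(\phi)$, increases $a_r$ by one, sets $\phi_r^-=\phi$, and chooses any new $\phi_r^+$.
- *Output.* Return the plans on a path of largest earnings from an initial state to a final state.

**Theorem 1 (Few Demand Distributions).** *For every data mechanism and any $R$ demand distributions:*

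*(a) If fees must lie in a finite set $\mathcal P$, Algorithm 1 finds an optimal contract, or reports that none is feasible, in $O\big(R^2(N+1)^RX^{2R+1}\big)$ operations, where $X=(D+1)|\mathcal P|$.*

*(b) If all $b_i$ and $v_i(Q)$ are integer multiples of some $u>0$, then Algorithm 1 solves Problem 1 exactly with a set $\mathcal P$ of size at most $3V/u+1$.*

*(c) For $0<\epsilon\le1$, a feasible contract with profit at least $\mathrm{OPT}-\epsilon U$ can be found in $(2ND)^{O(R/\epsilon)}$ operations.*

The proof is in Appendix B. Part (a) covers the practical case of fees in whole currency units.

### 5.3 Arbitrary Demand Distributions

**Algorithm 2 (Menu Search).** Given $0<\epsilon\le1$, let $m=\lceil16/\epsilon^2\rceil$.

1. Let $\mathcal Q'$ consist of $0$ and all numbers $\lceil(1+m^{-2})^j\rceil\le D$ with $j=0,1,\dots$.
2. Enumerate all menus of at most $2m^2+1$ plans whose caps lie in $\mathcal Q'$ and whose fees are multiples of $U/m^4$ in $[0,2U]$.
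3. Return the most profitable completion.

The guarantee depends on how concentrated willingness-to-pay is inside the classes. Define

$$\chi_\epsilon=\sum_{r=1}^R\ \max_{x}\ \Pr\big[\,i\text{ is in class }r\text{ and }x\le w_i\bar d_i\le x+\epsilon U\,\big]\le1.$$

**Theorem 2 (Arbitrary Demand Distributions).** *For every data mechanism and any number of demand distributions, Algorithm 2 uses $2^{O(\epsilon^{-4}\log(2/\epsilon))}ND$ operations. It returns a feasible contract with profit at least*

$$\mathrm{OPT}-\frac{\chi_\epsilon\Delta}{4}\,V-\epsilon U.$$

The proof is in Appendix C, and the idea is as follows. Rounding an optimal menu disturbs the choices of nearly indifferent users. We steer them by discounting each plan in proportion to $t\Pi-J(Q)$, which is the right direction for a user with $\lambda_i=t$.

No single $t$ suits all users, so we draw $t$ uniformly from the range of the surplus ratios. The loss on user $i$ is then the gap, at $\lambda_i$, between a convex function and its tangent at $t$. The constant $1/4$ arises as the maximum of $x(1-x)$.

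## 6 Computational Limits

### 6.1 Sharpness of the Constant 1/4

Fix a mechanism $\kappa\in\{0,1,2\}$ and rationals $0\le\lambda_-<\lambda_+\le1$. Put $\Delta=\lambda_+-\lambda_-$ and $z=(\lambda_-+\lambda_+)/2$. Call a market *simple* if:

- $c=0$, $J$ is linear, and $U\le3V$;
- all users have the same valuation;
- there are two equally likely substitutabilities, independent of the demand distribution, with surplus ratios $\lambda_-$ and $\lambda_+$.

A *difference system* is a list of equations $p(y_e)-p(x_e)=k_e$, with integers $k_e$ and rational weights summing to one. The $x_e$ come from a set of left unknowns, and the $y_e$ from a disjoint set of right unknowns. Its value $\mathrm{val}$ is the largest weight that a real assignment $p$ can satisfy.

**Proposition 1.** *For each fixed integer $m\ge6$, a difference system can be turned in polynomial time into a simple market with*

$$\frac{\mathrm{OPT}}{V}=1-z+\frac\Delta4\,\mathrm{val}+O(1/m),$$

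*where the implied constant is absolute.*

**Theorem 3 (Approximation Threshold).** *On simple markets, for each fixed $\kappa$, $\lambda_-$ and $\lambda_+$:*

*(a) Under the Unique Games Conjecture, for every $\epsilon\in(0,\Delta/4)$ it is NP-hard to find a feasible contract with profit at least $\mathrm{OPT}-(\Delta/4-\epsilon)V$.*

*(b) Unconditionally, it is NP-hard to find one with profit at least $\mathrm{OPT}-\Delta V/500$.*

Both results are proved in Appendix D. Since $U\le3V$ on simple markets, Theorem 2 and Theorem 3(a) match. The hypothesis of part (a) is Theorem 1.1 of [3].

### 6.2 Two Demand Distributions

**Theorem 4 (Two Demand Distributions).** *Let $R=2$, $\kappa=0$ and $c=0$, with linear $J$. Problem 1 is NP-hard. Unless P = NP, no algorithm finds a feasible contract with profit at least $\mathrm{OPT}-\epsilon U$ in time polynomial in the input length and $1/\epsilon$.*

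The proof is in Appendix E. Hence, unless P = NP, Theorem 1(b) cannot be made polynomial in general, and Theorem 1(c) cannot be made fully polynomial.

## 7 Conclusion and Future Works

We studied the multi-cap contract problem of [1] with private demand distributions. For a fixed number of distributions, the problem can be solved exactly on a fee grid, and to any fixed additive accuracy with real fees. For an unrestricted number and capacity costs $O(V)$, the best worst-case additive error achievable in polynomial time is $\Delta V/4$, given the Unique Games Conjecture and P ≠ NP.

Two questions remain. The first is whether the exponent in Theorem 1(c) can be made independent of $\epsilon$. The second is what can be guaranteed when the MNO may leave some types unserved.

## References

[1] Z. Wang, L. Gao and J. Huang, "Multi-cap optimization for wireless data plans with time flexibility," arXiv:1905.05922, 2019.

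[2] S. Khot, "On the power of unique 2-prover 1-round games," *STOC*, 2002.

[3] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[4] N. R. Devanur, N. Haghpanah and A. Psomas, "Optimal multi-unit mechanisms with private demands," *Games and Economic Behavior*, vol. 121, 2020.

[5] S. Chawla, R. Rezvan, Y. Teng and C. Tzamos, "Pricing ordered items," *STOC*, 2022.

[6] K. Chen, J. S. Huh and K. Kandasamy, "Learning to price homogeneous data," *NeurIPS*, 2024.

[7] H. Chade, V. Marone, A. Starc and J. Swinkels, "Multidimensional screening for quality with an application to health insurance," Cowles Foundation Discussion Paper 2541, 2026.

[8] K. Madarász and A. Prat, "Sellers with misspecified models," *Review of Economic Studies*, vol. 84, 2017.

[9] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *Journal of Mathematical Economics*, vol. 16, 1987.

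[10] M. Bernasconi, M. Castiglioni and A. Celli, "Agent-designed contracts: How to sell hidden actions," arXiv:2402.16547, 2024.

[11] R. O'Donnell, Y. Wu and Y. Zhou, "Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups," *CCC*, 2011.

[12] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, 2001.

[13] L. Trevisan, G. Sorkin, M. Sudan and D. Williamson, "Gadgets, approximation, and linear programming," *SIAM Journal on Computing*, vol. 29, 2000.

[14] Z. Wang, L. Gao and J. Huang, "Exploring time flexibility in wireless data plans," *IEEE Transactions on Mobile Computing*, 2019.

## Appendix A

**Proof of Lemma 1.** The IC conditions of $i$ and $j$ give

$$v_i(Q_j)-v_i(Q_i)\le\Pi_j-\Pi_i\le v_j(Q_j)-v_j(Q_i).$$

Part 1 follows because each $v$ is nondecreasing with values in $[0,V]$. Within a class, the outer terms give $(w_j-w_i)(g_i(Q_j)-g_i(Q_i))\ge0$, which is part 2. ∎

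**Proof of Lemma 2.** Take an optimal contract. Among each type's favorite plans in it, assign the one with the largest $W_i$, and break remaining ties by the smallest cap. This preserves feasibility and optimality.

Suppose that $i$ precedes $j$ in a class and $Q_i>Q_j$. By (SC), both types are indifferent between $\phi_i$ and $\phi_j$. Thus

$$x:=\Pi_i-\Pi_j=v_i(Q_i)-v_i(Q_j)=v_j(Q_i)-v_j(Q_j)\ge0.$$

By (2) and the tie-breaking rule, $\lambda_ix>J(Q_i)-J(Q_j)\ge\lambda_jx$. So $x>0$, which forces $w_i=w_j$, and also $\lambda_i>\lambda_j$. This contradicts the order of the class. ∎

**Proof of Lemma 3.** Let $j\le a$. Each type $l$ with $j\le l<a$ weakly prefers $\phi_l$ to $\phi_{l+1}$, and type $a$ weakly prefers $\phi_a$ to $\phi$. By (SC), type $j$ shares all these preferences. So it weakly prefers $\phi_j$ to $\phi$. The case $j>a$ is symmetric. ∎

**Proof of Lemma 4.** By Lemma 1, the fee is a function $\Pi(Q)$ of the cap. For each type $i$ and each used cap $Q'$, the constraints are

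$$\Pi(Q_i)\le b_i+v_i(Q_i),\qquad\Pi(Q_i)\le\Pi(Q')+v_i(Q_i)-v_i(Q').$$

Regard them as arcs into $Q_i$, from a root with fee zero and from $Q'$ respectively. Such a system is solvable exactly when there is no negative cycle [9]. The shortest-path distances from the root are then its largest solution. Profit is nondecreasing in each fee. Listing the caps along a shortest-path tree gives (3). ∎

## Appendix B

**Proof of Theorem 1(a).** Consider a path from an initial state to a final state. Every promised plan is eventually assigned. Condition 1, together with condition 2 for $r'=r$, gives IR, nondecreasing caps in each class, and no envy between neighbors. Condition 2 and Lemma 3 then show that no type envies any assigned plan. So the path defines a feasible contract, and its earnings equal the profit.

Conversely, take the contract of Lemma 2. Assign its types in order of nondecreasing cap, respecting the order of each class. Every move is allowed, so this contract arises from a path.

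The state graph is acyclic and has at most $(N+1)^RX^{2R}$ states. Each state has at most $RX$ moves, and each move is checked in $O(R)$ operations. ∎

**Proof of Theorem 1(b).** Take an optimal contract as in Lemma 4. By (3), its fees are multiples of $u$. Let $b=\min_ib_i$. The first listed fee is at least $b$, and by IR some fee is at most $b+V$. By Lemma 1, all fees lie in $[b-V,b+2V]$. Let $\mathcal P$ be the multiples of $u$ in this interval. ∎

**Proof of Theorem 1(c).** Measure money in units of $U$, and let $m=\lceil4/\epsilon\rceil$. Take the contract of Lemma 2. For each class and each $m$-cell that it uses, keep the plans of the first and last types of the class in that cell. At most $k=\min\{N,2R(2m+1)\}$ plans are kept.

Let $i$ be any type, and let $j$ and $j'$ be the first and last types of its class in its cell. By (SC), type $i$ weakly prefers $\phi_j$ to every plan with a smaller cap, and $\phi_{j'}$ to every plan with a larger cap. So $i$ has a favorite kept plan $\phi=(Q,\Pi)$ in its original cell. Moreover,

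$$\bar S_i(\phi_i)\ge\bar S_i(\phi)\ge\bar S_i(\phi_{j'})\ge\bar S_i(\phi_i)-1/m.$$

Since $|\Pi-\Pi_i|\le1/m$, equation (1) gives $v_i(Q)\ge v_i(Q_i)-2/m$. Equation (2) then gives $W_i(\phi)\ge W_i(\phi_i)-3/m$. Lowering all fees by $1/m$ restores IR. Thus some feasible contract with at most $k$ plans earns at least $\mathrm{OPT}-\epsilon$.

By Lemma 4, we may assume that its plans form a list satisfying (3). Each entry of such a list has at most $(D+1)Nk$ choices. Enumerate the lists of length at most $k$ and return the best completion. ∎

## Appendix C

**Lemma 5.** *Let $F$ be a maximum of finitely many affine functions. Let $t$ be uniform on $\{t_0,t_0+1/m,\dots,t_1\}$, and let $F^t$ be any of the affine functions that attains $F$ at $t$. For every $\lambda\in[t_0,t_1]$,*

$$\mathbb E\big[F(\lambda)-F^t(\lambda)\big]\le\frac{t_1-t_0+1/m}{4}\,\big(F'_+(t_1)-F'_-(t_0)\big).$$

**Proof.** Let $j_x$ be the jump in the slope of $F$ at a kink $x$. The slope of $F^t$ lies in $[F'_-(t),F'_+(t)]$. Hence $F(\lambda)-F^t(\lambda)\le\sum_xj_x|\lambda-x|$, where the sum is over the kinks in the closed interval between $t$ and $\lambda$.

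Write $t_1=t_0+n/m$, and consider a kink $x=t_0+s/m\in[t_0,\lambda]$. Then $\lambda-x\le(n-s)/m$ and $\Pr[t\le x]\le(s+1)/(n+1)$. Its expected contribution is at most

$$j_x\,\frac{(n-s)(s+1)}{m(n+1)}\le j_x\,\frac{n+1}{4m}.$$

Kinks in $[\lambda,t_1]$ are symmetric. The jumps in $[t_0,t_1]$ sum to $F'_+(t_1)-F'_-(t_0)$. ∎

**Proof of Theorem 2.** Measure money in units of $U$, and put $\delta=m^{-2}$. Fix an optimal contract with smallest fee $\Pi_0$, payoffs $\bar S_i^*$ and profits $W_i^*$. Let $p_i=\Pi_i-\Pi_0\in[0,V]$ and $y_i=v_i(Q_i)-p_i$.

*Step 1: Rounding.* For each $m^2$-cell $l$, let $\hat Q_l$ be its largest cap, rounded down to $\mathcal Q'$. Let $\hat p_l\in[0,V]$ and $\hat J_l\in[0,1]$ be the values of $\Pi-\Pi_0$ and $J$ on the cell, rounded down to multiples of $\delta$.

Rounding a cap $Q$ down to $\mathcal Q'$ leaves at least $Q/(1+\delta)$. By concavity, this lowers each $v_i$ by at most $\delta$. Put $e_{il}=v_i(\hat Q_l)-\hat p_l-y_i$, and let $l(i)$ be the cell of type $i$. Then

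$$e_{il}\le\delta,\qquad e_{i,l(i)}\ge-\delta,\qquad J(\hat Q_l)\le\hat J_l+\delta. \tag{4}$$

The first inequality holds because $i$ does not envy the largest plan of cell $l$.

*Step 2: Discounting.* For $t\in\{0,1/m,\dots,1\}$, let $M_t$ be the menu of plans

$$\Big(\hat Q_l,\ \hat p_l-\tfrac1m(t\hat p_l-\hat J_l)\Big).$$

Its fees are multiples of $m^{-4}$ in $[0,2]$, so Algorithm 2 examines it.

Fix a type $i$, and define

$$F_l(t)=me_{il}+t\hat p_l-\hat J_l,\qquad F=\max_lF_l.$$

For plan $l$ of $M_t$, value minus fee equals $y_i+F_l(t)/m$. So type $i$ chooses a plan that attains $F(t)$. By (4), $|F|\le2$ on $[0,1]$. Call $l$ *close* for $i$ if $e_{il}\ge-3/m$. Every plan that attains $F$ somewhere in $[0,1]$ is close.

Add $\Pi_0-2/m$ to all fees of $M_t$. The payoff of $i$ then lies in $[\bar S_i^*,\bar S_i^*+4/m]$. So IR holds, and the completion of $M_t$ earns at least as much as this shifted menu.

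Let $l$ be the plan that $i$ chooses, and let $W_i^t$ be the resulting profit in the shifted menu. Since $v_i(\hat Q_l)-v_i(Q_i)=e_{il}+\hat p_l-p_i$, equations (2) and (4) give

$$W_i^t-W_i^*\ge(\lambda_i\hat p_l-\hat J_l)-(\lambda_ip_i-J(Q_i))-7/m-\delta.$$

Also by (4),

$$\lambda_i\hat p_l-\hat J_l\ge F_l(\lambda_i)-1/m,\qquad F(\lambda_i)\ge F_{l(i)}(\lambda_i)\ge\lambda_ip_i-J(Q_i)-1/m-\delta.$$

Together these yield

$$W_i^*-W_i^t\le F(\lambda_i)-F_l(\lambda_i)+10/m. \tag{5}$$

*Step 3: Averaging.* Round $\min_i\lambda_i$ down to $t_0$, and $\max_i\lambda_i$ up to $t_1$, on the grid of step $1/m$. Then $t_1-t_0\le\Delta+2/m$.

Let $\Sigma_i\le V$ be the largest difference between the values $\hat p_l$ of two plans close for $i$. The slopes $F'_+(t_1)$ and $F'_-(t_0)$ are such values. By (5) and Lemma 5, the completion of some $M_t$ loses at most

$$\frac\Delta4\sum_iq_i\Sigma_i+\frac{11}{m}. \tag{6}$$

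*Step 4: Dispersion.* Fix a class with mean demand $\bar d$ and function $g$. Put $x_i=w_i\bar d\le V$ and $\hat g_l=g(\hat Q_l)/\bar d\in[0,1]$, and define

$$Y(x)=\max_l\,(x\hat g_l-\hat p_l).$$

This function is convex, and its slope jumps $j_x$ sum to at most one. By (4), a plan close for $i$ has $x_i\hat g_l-\hat p_l\ge Y(x_i)-4/m$. Evaluating this plan at $x_i\pm\rho$, where $\rho=\epsilon/2$, gives

$$Y(x_i)-Y(x_i-\rho)-\frac4m\le\rho\,\hat g_l\le Y(x_i+\rho)-Y(x_i)+\frac4m.$$

So the values $\hat g_l$ of two close plans differ by at most $\sum_{|x-x_i|\le\rho}j_x+16/(m\epsilon)$. Since $\hat p_l=x_i\hat g_l-y_i-e_{il}$,

$$\Sigma_i\le V\sum_{|x-x_i|\le\rho}j_x+\frac{16}{m\epsilon}+\frac4m.$$

Multiply by $q_i$ and sum over all types. Each kink is counted only by the types of its class in one window of length $\epsilon$. Hence

$$\sum_iq_i\Sigma_i\le V\chi_\epsilon+\frac{16}{m\epsilon}+\frac4m.$$

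By (6) and $m\ge16/\epsilon^2$, the loss is at most

$$\frac{\chi_\epsilon\Delta V}{4}+\frac4{m\epsilon}+\frac{12}m\le\frac{\chi_\epsilon\Delta V}4+\epsilon.$$

*Step 5: Running time.* There are $O(m^6\ln(D+1))$ candidate plans. A menu has at most $k=2m^2+1$ of them and is completed in $O(kN)$ operations. Since $(\ln(D+1))^k\le k!\,(D+1)$, the total is $2^{O(m^2\log m)}ND$. ∎

## Appendix D

**Proof of Proposition 1.** All implied constants below are absolute.

*Step 1: Scores.* Pad the system so that each side has $n$ unknowns, and let $C\ge1$ be an integer bounding all $|k_e|$. Put $L=mn$. Identify the left unknowns with the caps $1,\dots,n$, and the right unknowns with the caps $L-n+1,\dots,L$.

Some optimal assignment $p^*$ is integral with $|p^*|\le2nC$. To obtain it, shift each connected component of the satisfied equations so that one of its unknowns is zero.

Let $H=m(L+1)+4nC+1$. For each equation $e$ and each $\xi,\xi'\in\{1,\dots,m\}$, define a *score* $h$ on $\{0,\dots,L\}$ by

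$$h(x_e)=0,\qquad h(y_e)=k_e,\qquad h(Q)=\xi+\xi'Q-H\quad\text{otherwise}.$$

Scores are integral and satisfy $|h|\le H$. We draw $e$ by its weight, and $\xi,\xi'$ uniformly and independently. Each score will carry two equally likely types, called $-$ and $+$. With $N$ the total number of types, put

$$\eta=\frac{\Delta}{100\,mNLH},\qquad\gamma=\eta^2,\qquad\zeta=\eta^3.$$

*Step 2: The market.* Define

$$g_0(Q)=\sum_{j=1}^Q\Big(1-\frac j{mL}\Big),\qquad G_h(Q)=g_0(Q)+\eta\,(h(Q)-h(0)).$$

Since $2H\eta\le1/(50mL)$, the increments of $G_h$ are decreasing and lie in $[1-2/m,1]$. They are therefore the tail probabilities of a random variable $d_h$ on $\{0,\dots,L\}$, and $\mathbb E\min\{d_h,Q\}=G_h(Q)$.

- If $\kappa=0$, take $D=L$, demand $d_h$, and $\sigma=1$.
- If $\kappa\in\{1,2\}$, take $D=2L$ and $\sigma=2\zeta$. The demand is $2d_h$ with probability $\zeta$, and zero otherwise.

Write $\bar Q=\min\{Q,L\}$. In both cases, a type with score $h$ satisfies

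$$|g_i(Q)/\sigma-G_h(\bar Q)|\le\zeta L. \tag{7}$$

For $\kappa=0$ the left side is zero. For $\kappa\ge1$ we have $g_i(Q)=\zeta\,\mathbb E\min\{2d_h,Q+\tau\}$, and $\tau=Q$ with probability at least $1-\zeta$.

Set $\pi=1$, $c=0$, $\theta=1+\gamma$, $J(Q)=\sigma zQ$, and

$$\beta_\pm=\frac{\lambda_\pm}{1+\gamma-\gamma\lambda_\pm}.$$

Then $w_\pm=1+\gamma\beta_\pm$, the surplus ratios are exactly $\lambda_\pm$, and $w_+-w_-\ge\gamma\Delta/2$.

From now on, measure money in units of $\sigma$. We have $(1-2/m)L\le V\le(1+\gamma)L$ and $J(D)\le2L$, so the market is simple. We also have

$$0\le b_i\le\gamma L,\qquad|v_i(Q)-G_h(\bar Q)|\le3\gamma L,\qquad v_i(Q)=\bar Q+O(L/m), \tag{8}$$

and $s_i=(1-\lambda_i)L+O(L/m)$.

Suppose the two types of a score receive the caps $Q_-$ and $Q_+$. Their average surplus is at most

$$(1-z)L+\frac\Delta4(\bar Q_+-\bar Q_-)+O(L/m), \tag{9}$$

with equality when both caps are at most $L$.

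*Step 3: Upper bound.* Take a feasible contract, and let $h_i$ be the score of type $i$. Put $P_i=\Pi_i-g_0(\bar Q_i)$. By IC and (8),

$$\eta\big(h_i(\bar Q_i)-h_i(\bar Q_j)\big)\ge P_i-P_j-6\gamma L.$$

Around any simple cycle of types, the terms $h_i(\bar Q_i)-h_i(\bar Q_j)$ therefore sum to at least $-6NL\eta>-1$. The sum is an integer, so it is nonnegative.

Hence the system $p_i\le p_j+h_i(\bar Q_i)-h_i(\bar Q_j)$ has a solution. Types with equal $\bar Q_i$ have equal $p_i$. We obtain a function $p$ on the set $Z=\{\bar Q_i\}_i$ such that each $\bar Q_i$ lies in

$$T(h_i)=\arg\max_{Q\in Z}\,(h_i(Q)-p(Q)).$$

Extend $p$ by zero outside $Z$. For each score, $\bar Q_+-\bar Q_-$ is at most the *width* $\max T(h)-\min T(h)$.

Fix $e$, and put $Z_1=Z\cap\{x_e,y_e\}$ and $Z_2=Z\setminus Z_1$. There are three cases.

- *$T(h)\subseteq Z_1$.* The width is zero unless $p$ satisfies $e$, and it is always at most $L$.
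- *$T(h)$ meets both $Z_1$ and $Z_2$.* For each $\xi'$, this happens for at most one $\xi$. This case adds at most $L/m$ to the expected width.
- *$T(h)\subseteq Z_2$.* Then $T(h)$ is the set of maximizers of $\xi'Q-p(Q)$ on $Z_2$. Every maximizer for $\xi'$ is at most every maximizer for $\xi'+1$. So these $m$ widths sum to at most $L$, and this case adds at most $L/m$.

The expected width is thus at most $L(\mathrm{val}+2/m)$. By IR and (2), profit is at most surplus. So (9) gives

$$\mathrm{OPT}\le L\Big(1-z+\frac\Delta4\mathrm{val}+O(1/m)\Big).$$

*Step 4: Lower bound.* Let $\bar w=(w_-+w_+)/2$. Offer each cap $Q$ that is an unknown at the fee $\bar wg_0(Q)+\eta p^*(Q)$, and take the completion. Before the common shift, (7) shows that value minus fee is

$$\eta\big(h(Q)-p^*(Q)-h(0)\big)+(w_i-\bar w)g_0(Q)+E_i(Q), \tag{10}$$

where $|E_i|\le2\gamma\eta H+2\zeta L\le4\eta^3H$. Both (10) and $b_i$ are $O(L/m)$, so all payoffs in the completion are $O(L/m)$.

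Suppose $p^*$ satisfies $e$. Then $h-p^*$ takes the same value at $x_e$ and $y_e$. By the choice of $H$, it is smaller by at least one at every other offered cap. Since $\eta>2\eta^2L+8\eta^3H$, both types choose from $\{x_e,y_e\}$. Moreover,

$$|w_i-\bar w|\,\big(g_0(y_e)-g_0(x_e)\big)\ge\eta^2\Delta/8>8\eta^3H.$$

So type $+$ chooses $y_e$ and type $-$ chooses $x_e$, and $Q_+-Q_-\ge L-2L/m$.

For every other score, Lemma 1(2) and (8) give $Q_+-Q_-\ge-O(L/m)$. By (9),

$$\mathrm{OPT}\ge L\Big(1-z+\frac\Delta4\mathrm{val}-O(1/m)\Big).$$

Finally, $V=L(1+O(1/m))$. The market has polynomially many types and caps, and all its numbers have polynomial bit length. ∎

**Proof of Theorem 3(a).** We use the following result of [11]. Assume the Unique Games Conjecture and fix $\delta>0$. Given weighted equations $X_u-X_v=k$ with integer constants, it is NP-hard to distinguish whether some integer assignment satisfies weight at least $1-\delta$, or every integer assignment satisfies weight at most $\delta$.

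Real assignments do no better, because taking floors preserves every satisfied equation. Equations with $u=v$ are trivially true or false, so we may assume $u\ne v$.

Give each unknown a left and a right copy. Write each equation between the right copy of $u$ and the left copy of $v$. In the first case, $\mathrm{val}\ge1-\delta$. In the second case, $\mathrm{val}\le4\delta$, because choosing one copy of each unknown at random preserves a satisfied equation with probability at least $1/4$.

By Proposition 1, the values of $\mathrm{OPT}/V$ in the two cases are separated by $\frac\Delta4(1-5\delta)-O(1/m)$. For small $\delta$ and large $m$, this exceeds $\Delta/4-\epsilon$. The profit of a contract meeting the stated guarantee would therefore distinguish the cases. ∎

**Proof of Theorem 3(b).** It is NP-hard to approximate the maximum cut of a weighted graph within any factor above $16/17$ [12], [13]. Normalize the total weight to one, so that the maximum cut $\mu$ is at least $1/2$.

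Use a left unknown $X_u$ for each vertex and a right unknown $Y_e$ for each edge. Split the weight of $e=uv$ equally among

$$Y_e-X_u=0,\qquad Y_e-X_v=1,\qquad Y_e-X_v=-1.$$

The best choice of $Y_e$ satisfies two equations if $|X_u-X_v|=1$, and one otherwise. Edges with $|X_u-X_v|=1$ are cut by the parity of $\lfloor X\rfloor$. Conversely, every cut arises from an assignment of zeros and ones. Hence $\mathrm{val}=(1+\mu)/3$.

By Proposition 1, a contract within $\Delta V/500$ of the optimum locates $\mu$ in an interval of length $0.024+O(1/(m\Delta))$. For large fixed $m$, this is at most $\mu/20$. We obtain the approximation factor $19/20>16/17$. ∎

## Appendix E

**Proof of Theorem 4.** We reduce from Subset Sum, with positive integers $a_1,\dots,a_n$ and target $0\le T\le\sum_ja_j$.

*Step 1: The market.* Put $D=2n+1$, $N=2n+4$, $\pi=1$, $c=0$ and $J(Q)=Q/4$. Class 1 has tail probabilities $\Pr[d\ge Q]=t_Q=1-Q/(2D)$ for $1\le Q\le D$. Its function $g_i$ is

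$$g(Q)=Q-\frac{Q(Q+1)}{4D}.$$

Class 2 has demand $D$ with probability $\bar t=g(D)/D\in[1/2,3/4]$, and zero otherwise. Its function $g_i$ is $\bar tQ$.

Let $\rho=1/(600D^2N)$ and $\eta=\rho/(3\sum_ja_j)$. Define $\omega_0=1$ and $\omega_j=\omega_{j-1}+\eta a_j/t_{2j}$, and define $\omega$ by

$$\omega\,g(D)=\omega_ng(D)-\sum_{j=1}^n(\omega_j-\omega_{j-1})g(2j)+\eta T. \tag{11}$$

All of $\omega_0,\dots,\omega_n,\omega$ lie in $[1,1+\rho]$.

We describe a type by a pair $(\alpha,w)\in[1/8,3/4]\times[1,1+\rho]$. It is realized by $\beta=\alpha-(w-1)\ge1/16$ and $\theta=\alpha/\beta\ge1$. Its surplus is $s_i+\alpha g_i(Q)-Q/4$, and

$$b_i=(\theta-1)(1-\beta)\bar d_i\in[0,16\rho D].$$

With $\alpha_j=1/(4t_{2j})\in[1/4,1/2]$, the $N$ equally likely types are:

- in class 1, the *end types* $(1/8,\omega_0)$ and $(3/4,\omega_n)$;
- in class 1, for each $j=1,\dots,n$, the *pair* $(\alpha_j+1/8,\omega_{j-1})$ and $(\alpha_j-1/8,\omega_j)$;
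- in class 2, the *end types* $(1/8,\omega)$ and $(3/4,\omega)$.

*Step 2: Surplus.* The surplus of an end type is maximized at cap $0$ if $\alpha=1/8$, and at cap $D$ if $\alpha=3/4$. Any other cap loses at least $1/8$.

Let the first and second types of pair $j$ receive the caps $Q$ and $Q'$ in a feasible contract. Lemma 1(2) gives $Q\le Q'$. Up to a constant, their total surplus is

$$\Psi_j(Q)+\Psi_j(Q')-\tfrac18\big(g(Q')-g(Q)\big),\qquad\text{where }\Psi_j(Q)=\alpha_jg(Q)-Q/4.$$

We have $\Psi_j(Q)-\Psi_j(Q-1)=\alpha_j(2j-Q)/(2D)$. So the total is maximized exactly when $Q=Q'\in\{2j-1,2j\}$, and any other choice loses at least $1/(8D)$.

Call a cap allocation *regular* if every end type and every pair attains these maxima. All regular allocations have the same expected surplus $S^*$, which is computable in polynomial time. A feasible contract that is not regular earns at most $S^*-1/(8DN)$.

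*Step 3: A regular feasible contract gives a subset.* Let pair $j$ receive $K_j=2j-x_j$ with $x_j\in\{0,1\}$, and put $K_0=0$ and $K_{n+1}=D$. For $j=0,\dots,n$, the two class 1 types with $w=\omega_j$ hold the caps $K_j$ and $K_{j+1}$. Their IC conditions force

$$\Pi(K_{j+1})-\Pi(K_j)=\omega_j\big(g(K_{j+1})-g(K_j)\big). \tag{12}$$

Sum over $j$, and use $g(K_j)=g(2j)-x_jt_{2j}$ and (11):

$$\Pi(D)-\Pi(0)=\omega\,g(D)+\eta\Big(\sum_jx_ja_j-T\Big).$$

The two class 2 types force $\Pi(D)-\Pi(0)=\omega g(D)$. Hence $\sum_jx_ja_j=T$.

*Step 4: A subset gives a good contract.* Suppose $\sum_jx_ja_j=T$. Use the corresponding regular allocation, set $\Pi(0)=0$, and define the other fees by (12). Then $\Pi(K_j)\ge g(K_j)$.

Neighbors in class 1 either share a plan or are indifferent between their two plans. So class 1 satisfies IC by Lemma 3. For class 2, value minus fee is zero at the caps $0$ and $D$. At any other offered cap $Q$, it is at most

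$$\rho D+\bar tQ-g(Q)=\rho D-\frac{Q(D-Q)}{4D}<0.$$

IR holds because $b_i\ge0$ and the plan $(0,0)$ is offered. Every payoff is at most $b_i+\rho D\le17\rho D<1/(32DN)$. Thus $\mathrm{OPT}\ge S^*-1/(32DN)$.

*Step 5: Conclusion.* We have $U\le D$. Take $\epsilon=1/(16D^2N)$, whose inverse is polynomial in $n$. If the subset exists, a contract within $\epsilon U$ of the optimum earns at least $S^*-3/(32DN)$. If it does not, every feasible contract earns at most $S^*-4/(32DN)$. So such a contract decides Subset Sum. ∎

The type set in this proof can be enlarged to a full product grid, as in [1], by adding types of probability zero. Every added type has $\theta\ge\pi$ and hence $b_i\ge0$, so the argument is unchanged.
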